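\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Pooling and Dilution: A Short Proof of When Calibration\\ and Equal Error Rates Are Compatible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A calibrated risk score can lead to decisions with equal error rates even when groups have different base rates. Lazar Reich and Vijaykumar determined when this happens: some pair of error rates achievable in both groups must satisfy two inequalities, and the existence of such a pair can be tested on the groups' ROC curves. We give a short, self-contained proof of both statements. The inequalities are read off from the ratio of positives to negatives among the accepted and among the rejected. The ROC test follows because accepting rejected individuals at random does not change the composition of those left behind, which reduces the search to a single line. This argument replaces the convex-hull description and the planar separation argument of the original proof. It also settles the boundary cases, where the published ROC test needs a correction.
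\end{abstract}

\section{Introduction}

Lenders and courts often reach a decision by comparing a risk score with a cutoff. Since the debate over the COMPAS tool \cite{angwin}, two demands on this process have received particular attention. The score should be calibrated within each group, and the errors should fall on each group at the same rates. When base rates differ, an imperfect score cannot meet both demands by itself \cite{kmr,pleiss}, and neither can an imperfect classifier \cite{chouldechova}.

Lazar Reich and Vijaykumar \cite{rv} showed that the conflict can disappear when calibration is asked of the score and equal error rates are asked of the decisions. Their main theorem \cite[Theorem 4]{rv} gives necessary and sufficient conditions, and its corollary \cite[Corollary 5]{rv} turns them into a test on ROC curves.

We prove both results, for arbitrary feature distributions and randomized scores, using two operations. The first is \emph{pooling}. Within each group, merge everyone accepted into one pool and everyone rejected into another. The odds of a positive outcome in the four pools form a $2\times2$ multiplication table, and the theorem says that the cutoff separates its columns. The second is \emph{dilution}. Move randomly chosen individuals from the rejected pools to the accepted pools. One column of the table stays fixed, and we stop when the other reaches the cutoff. Only a one-parameter family of error rates is then left to examine.

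Section 2 contains the whole proof. Section 3 gives three examples that explain our treatment of the boundary cases.

\subsection{Related Work}

The only earlier proof of the characterization that we know is the original one. For the theorem, it first characterizes classifiers through their predictive values \cite[Proposition 3 and Appendix A.3]{rv}, and then solves two Bayes' rule inequalities for the error rates \cite[Appendix A.4]{rv}. For the ROC test, it identifies the achievable rates with the convex hull of two curves, using support points and a resampling argument \cite[Propositions 2 and 7]{rv}. It then treats three positions of a pair of lines, and proves the converse by separating two planar regions \cite[Appendix A.5]{rv}.

Our proof of the theorem keeps the pooled score of \cite{rv} and the averaging fact behind it. The gain there is one of economy: a single score decides both directions, and in terms of odds there is nothing to solve. Our proof of the ROC test is a different argument. It needs no convex hull, support points, resampling or separation, and its only fact about ROC curves is the Neyman--Pearson lemma \cite{np}, whose short proof we include.

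Both operations have a history. Pooling signals by the action they induce is the revelation principle of Bayesian persuasion, and diluting a favorable signal until the receiver is indifferent is the prosecutor's strategy in the opening example of Kamenica and Gentzkow \cite{kg}. Liang et al.~\cite{llmo} use the same revelation principle to describe the group errors that a designer can induce by garbling an algorithm's inputs. The plane of error rates and the use of randomized mixtures to equalize them come from Hardt et al.~\cite{hps}. Benger and Ligett \cite{bl} mix threshold rules with coin tosses to solve the neighboring problem of equalizing predictive values.

Our subject is the existence of fair scores. We do not revisit the optimization algorithm or the empirical work in \cite{rv}.

\section{Theoretical Results}

\subsection{Formal Setting}

We work in the model of \cite{rv}. An individual has an outcome $Y\in\{0,1\}$, features $X\in\mathbb{R}^d$, and a group $A\in\{L,H\}$. Both groups have positive probability, and their base rates $\mu_a=\E[Y\mid A=a]$ satisfy $0<\mu_L<\mu_H<1$. A cutoff $\bar p\in(0,1)$ is given. We write the corresponding odds as
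\[
\beta_a=\frac{\mu_a}{1-\mu_a},\qquad k=\frac{\bar p}{1-\bar p}.
\]

Scores $\hat p\in[0,1]$ and classifiers $\hat y\in\{0,1\}$ are functions of $(X,A)$ and of auxiliary randomness independent of $(Y,X,A)$. Relations between random variables are understood almost surely. An individual is \emph{accepted} if $\hat y=1$ and \emph{rejected} otherwise. The \emph{rates} of $\hat y$ in group $a$ are its false and true positive rates,
\[
(\alpha_1,\alpha_2)=\bigl(\PP(\hat y=1\mid Y=0,A=a),\ \PP(\hat y=1\mid Y=1,A=a)\bigr),
\]
and $\hat y$ has \emph{equal error rates} if this pair is the same in both groups.

A score $\hat p$ is \emph{calibrated} if $\E[Y\mid A,\hat p]=\hat p$, and it \emph{yields} the classifier $\mathbf{1}\{\hat p\ge\bar p\}$. We call a score \emph{fair} if it is calibrated and yields a classifier with equal error rates. The rates that arise from fair scores are \emph{feasible}.

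\subsection{Relation to Impossibility Results}

Take a classifier with equal error rates $(\alpha_1,\alpha_2)$, and split each group into its accepted pool and its rejected pool. As shares of group $a$, the accepted pool contains $\mu_a\alpha_2$ positives and $(1-\mu_a)\alpha_1$ negatives, and the rejected pool contains the rest. The odds of $Y=1$ in the four pools are therefore
\begin{equation}\label{table}
\begin{array}{c|cc}
 & \text{rejected} & \text{accepted}\\ \hline
L & \beta_L\lambda_0 & \beta_L\lambda_1\\
H & \beta_H\lambda_0 & \beta_H\lambda_1
\end{array}
\qquad\text{where}\qquad
\lambda_0=\frac{1-\alpha_2}{1-\alpha_1},\quad \lambda_1=\frac{\alpha_2}{\alpha_1}.
\end{equation}
A positive number divided by zero is read as $\infty$. At the rates $(0,0)$ the accepted pools are empty, and conditions on $\lambda_1$ are dropped. At $(1,1)$ the same goes for the rejected pools and $\lambda_0$. These two corners are treated in the same way in \cite[Appendix A.4]{rv}.

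Since $\beta_L<\beta_H$, the two \emph{rows} of \eqref{table} cannot agree unless the classifier determines $Y$. This is the impossibility for classifiers found by Chouldechova \cite{chouldechova}; Smola and Smola \cite{smola} give a short proof of the version for general scores. As we show next, a fair score requires only that $k$ separate the two \emph{columns}.

\subsection{Necessary and Sufficient Conditions}

\subsubsection{Achievable Error Rates}

Let $S(a)$ be the set of rates that classifiers achieve in group $a$. It is convex, since we may choose between two classifiers by a coin toss. It contains $(x,x)$ for each $x\in[0,1]$, since we may accept by a coin toss alone. A classifier may use a different rule in each group, so the rates of equal error rate classifiers form the set
\[
S=S(L)\cap S(H).
\]

The main theorem needs only this definition. For the ROC test we also need the upper boundary of $S(a)$. Let $p^*=\E[Y\mid X,A]$. A \emph{threshold rule} accepts when $p^*>c$, rejects when $p^*<c$, and tosses a possibly biased coin when $p^*=c$. Given $x\in(0,1)$, take $c$ to be a $(1-x)$-quantile of $p^*$ given $Y=0$ and $A=a$, and choose the coin so that the false positive rate in group $a$ is $x$. Let $r_a(x)$ be the resulting true positive rate. Thus $r_a$ is the group-$a$ ROC curve of $p^*$, with any gaps due to ties filled by line segments.

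\begin{proposition}[Neyman--Pearson]\label{prop:np}
For $0<x<1$ and $y\ge x$, we have $(x,y)\in S(a)$ if and only if $y\le r_a(x)$. The function $r_a$ is continuous on $(0,1)$.
\end{proposition}

\begin{proof}
Let $h^*$ be the threshold rule defining $r_a(x)$. Its threshold has $c<1$, because accepting only where $p^*=1$ gives no false positives. If $h$ has rates $(x,y)$ in group $a$, then $(p^*-c)(h^*-h)\ge0$ pointwise, so
\[
0\le \E[(p^*-c)(h^*-h)\mid A=a]=\E[(Y-c)(h^*-h)\mid A=a]=(1-c)\,\mu_a\,(r_a(x)-y).
\]
Hence $r_a$ is the upper boundary of the convex set $S(a)$, so it is concave and therefore continuous. Convexity also puts the segment from $(x,x)$ to $(x,r_a(x))$ in $S(a)$.
\end{proof}

\subsubsection{The Feasibility Region}

\begin{theorem}[Lazar Reich and Vijaykumar]\label{thm:main}
A pair $(\alpha_1,\alpha_2)$ is feasible if and only if it lies in $S$ and
\begin{equation}\label{sep}
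\beta_H\lambda_0<k\le\beta_L\lambda_1 .
\end{equation}
In particular, a fair score exists if and only if some point of $S(L)\cap S(H)$ satisfies
\[
\frac{\alpha_2}{\alpha_1}\ge\frac{\bar p}{\beta_L(1-\bar p)},\qquad
\frac{1-\alpha_1}{1-\alpha_2}>\frac{\beta_H(1-\bar p)}{\bar p}.
\]
\end{theorem}

\begin{proof}
Fix a classifier $\hat y$ with equal error rates $(\alpha_1,\alpha_2)$. The pooled score $q=\E[Y\mid A,\hat y]$ is calibrated, by the tower property. If any calibrated $\hat p$ yields $\hat y$, then so does $q$, because $q=\E[\hat p\mid A,\hat y]$ averages, in each pool, values that all lie on the same side of the cutoff. So $\hat y$ comes from a calibrated score exactly when the odds $q/(1-q)$ are below $k$ in the rejected pools and at least $k$ in the accepted pools. These odds are the entries of \eqref{table}, and since $\beta_L<\beta_H$ the requirement is \eqref{sep}.
\end{proof}

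\subsubsection{A Test on the ROC Curves}

The second inequality in \eqref{sep} is tight on the line $\alpha_2=vx$, $\alpha_1=x$, where $v=k/\beta_L$. On the part of this line with $0\le x<1$, the first inequality reads $\beta_H(1-vx)<k(1-x)$, that is, $x>\breve\alpha_1$, where
\begin{equation}\label{corner}
\breve\alpha_1=\frac{\beta_L(\beta_H-k)}{k(\beta_H-\beta_L)},\qquad \breve\alpha_2=v\breve\alpha_1 .
\end{equation}
The point $\breve\alpha=(\breve\alpha_1,\breve\alpha_2)$ is the one used in \cite[Corollary 5]{rv}.

\begin{corollary}\label{cor:test}\leavevmode
\begin{enumerate}
\item[(i)] If $\breve\alpha_1<0$ or $\breve\alpha_1\ge1$, a fair score exists.
\item[(ii)] If $0\le\breve\alpha_1<1$, a fair score exists if and only if
\begin{equation}\label{test}
\min\{r_L(x),r_H(x)\}\ge vx\quad\text{for some }x\in(\breve\alpha_1,1).
\end{equation}
\item[(iii)] In particular, if $0<\breve\alpha_1<1$, a fair score exists when both ROC curves pass strictly above $\breve\alpha$, and none exists when either passes strictly below it.
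\end{enumerate}
\end{corollary}

\begin{proof}
(i) By \eqref{corner}, the two conditions say $k>\beta_H$ and $k\le\beta_L$. Either way the calibrated score $\mu_A$ yields a constant classifier.

(ii) Now $v>1$. A feasible point lies on or above the line $\alpha_2=v\alpha_1$, while $(1,1)$ lies strictly below it. Move the feasible point straight toward $(1,1)$ until it meets the line; this is dilution. The point stays in the convex set $S$, and $\lambda_0$ does not change, because $1-\alpha_1$ and $1-\alpha_2$ are multiplied by the same positive factor. By Theorem~\ref{thm:main} the new point is feasible. Thus a fair score exists exactly when $(x,vx)\in S$ for some $x>\breve\alpha_1$. Any such $x$ lies in $(0,1)$, so Proposition~\ref{prop:np} turns this condition into \eqref{test}.

(iii) If both curves pass strictly above $\breve\alpha$, then \eqref{test} holds by continuity. If a fair score exists, then $S$ contains $(0,0)$ and some $(x,vx)$ with $x>\breve\alpha_1$. So $S$ contains the point $\breve\alpha$ between them, and neither curve passes below it.
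\end{proof}

\subsection{Available Extensions}

The same proofs cover two extensions described in \cite[Section 3.3]{rv}. For finitely many groups, let $L$ and $H$ be those with the lowest and highest base rates, and take the intersection defining $S$ and the minimum in \eqref{test} over all groups. The added rows of \eqref{table} lie between the existing two, so they impose no new inequality.

For an uncertain cutoff, note that the pooled score $q$ does not depend on $\bar p$. This one score yields $\hat y$ at every cutoff whose odds satisfy \eqref{sep}, and no calibrated score yields $\hat y$ at any other cutoff.

\section{Boundary Examples}

As published, \cite[Corollary 5]{rv} says that a fair score exists exactly when $\breve\alpha_1\le0$, or $\breve\alpha_1\ge1$, or both ROC curves lie above $\breve\alpha$. Corollary~\ref{cor:test} gives the same answer except possibly when $\breve\alpha_1=0$ or the lower curve passes through $\breve\alpha$. The following examples show that these cases do need the finer condition \eqref{test}. They arise from ties at the cutoff and do not affect the main theorem of \cite{rv}.

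Throughout, $\mu_L=1/3$ and $\mu_H=2/3$. In the first two examples $\bar p=1/2$, so that $v=2$ and $\breve\alpha=(1/3,2/3)$. In both, $X$ is binary and, viewed as a classifier, has equal error rates.

\paragraph{The curves pass through $\breve\alpha$ and a fair score exists.}
Let $X$ have rates $(1/2,1)$. Both ROC curves are $\min\{2x,1\}$. The score $p^*$ is $0$ when $X=0$. When $X=1$ it is $1/2$ in group $L$ and $4/5$ in group $H$. So $p^*$ yields $X$ and is fair. Hence ``above'' cannot be read as ``strictly above.''

\paragraph{The curves pass through $\breve\alpha$ and no fair score exists.}
Let $X$ have rates $(1/3,2/3)$. In group $H$, the score $p^*$ takes the values $1/2$ and $4/5$. Any calibrated score satisfies $\hat p=\E[p^*\mid A,\hat p]$, so it accepts all of group $H$. It cannot accept all of group $L$, where its mean is $1/3$. Hence ``above'' cannot be read as ``on or above'' either.

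\paragraph{The case $\breve\alpha_1=0$.}
Let $\bar p=2/3$, so that $\breve\alpha_1=0$, and let $X$ be constant. The only calibrated score is $\mu_A$. It accepts all of group $H$ and none of group $L$, so no fair score exists.

\section{Conclusion}

An equal error rate classifier comes from a calibrated score exactly when the cutoff separates the odds in its rejected pools from the odds in its accepted pools. Dilution lowers the latter while holding the former fixed, so feasibility can be decided along one line in the ROC plane. These two observations give the full characterization of Lazar Reich and Vijaykumar, together with a form of their ROC test that is exact in every case.

\end{document}
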